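# Over-relaxed Mann type iteration for zeros of accretive operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n$ for an m-accretive operator with a zero, where $\liminf r_n>0$ and $\alpha_n$ may be negative. First, the known weak convergence theorems for uniformly convex spaces with Opial's condition, a Fréchet differentiable norm or a Kadec–Klee dual are extended to a range of $\alpha_n$ determined by a constant of the space. In an infinite-dimensional $L^p$ with $1<p<\infty$ and $p\ne2$, the range is exact. A constant $\alpha$ gives weak convergence to a zero for all such operators and step sizes if and only if $-\beta_p\le\alpha<1$, where $\beta_p\in(0,1)$ is defined by a scalar inequality. Second, if $p>2$ and $r_n/r_{n+1}\to1$, weak convergence continues strictly below $-\beta_p$, where the iteration maps need not be nonexpansive. For all large $p$ it then holds for $|\alpha_n|\le\frac1{30}\sqrt{(\log p)/p}$, although $\beta_p=O((\log p)/p)$. In each of these convergent cases, the convergence is strong when a resolvent is compact.

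*Mathematics Subject Classification.* 47H06, 47H09, 47J25, 46B20.

*Key words and phrases.* Accretive operator, resolvent, Mann type iteration, over-relaxation, weak convergence.

## 1. Introduction

Let $E$ be a real Banach space. An operator $A:D(A)\subset E\to2^E$ is *accretive* if
$$\|x-y\|\le\|x-y+t(u-v)\|\qquad(u\in Ax,\ v\in Ay,\ t>0).$$
It is *m-accretive* if, in addition, $R(I+rA)=E$ for all $r>0$. The zeros of $A$ are the equilibria of $x'+Ax\ni0$, and also the fixed points of the nonexpansive resolvents $J_r=(I+rA)^{-1}$. Mann's averaging [14], applied to these resolvents, gives the iteration
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\qquad n\ge0.\tag{1.1}$$

The case $\alpha_n=0$ was studied in Banach spaces by Bruck–Reich [5], Reich [18] and Nevanlinna–Reich [16]. Kamimura–Takahashi [12] and Domínguez Benavides–López Acedo–Xu [8] proved weak convergence of (1.1) with nonnegative $\alpha_n$. Wang–Song [20, Theorems 3.5–3.7] proved it under the conditions
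$$\alpha_n\in(0,1),\qquad\limsup\alpha_n<1,\qquad\liminf r_n>0,$$
in a uniformly convex space which satisfies Opial's condition, has a Fréchet differentiable norm, or has a dual with the Kadec–Klee property. In reflexive Opial spaces, one of their sets of conditions includes $r_n/r_{n+1}\to1$.

In a Hilbert space one may also *over-relax*, that is, take $\alpha_n<0$. Eckstein–Bertsekas [10] allow $\alpha_n$ to range over any compact subset of $(-1,1)$. Their proof rests on the nonexpansiveness of $2J_r-I$, which fails in general Banach spaces. For constant $\alpha$, (1.1) is the one-leg $\theta$-method with $\theta=1/(1-\alpha)$; for barriers to the contractivity of such methods in arbitrary norms, see Spijker [19]. We know of no published convergence theorem for (1.1) with a fixed negative $\alpha$ that covers all m-accretive operators with a zero in a non-Hilbert $L^p$.

For $1<p<\infty$ put
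$$d(t)=|1+t|^p-1-pt,\qquad \beta_p=\max\{b\ge0:\ d(-bt)\le d(t)\ \text{for all }t\in\mathbb R\}.\tag{1.2}$$
For example, $\beta_2=1$ and $\beta_4=\frac12(1+\sqrt3-\sqrt[4]{12})=0.4354\ldots$. Assuming $\liminf r_n>0$ throughout, we obtain three results.

1. The theorems of Wang–Song for uniformly convex spaces extend to $\alpha_n\in[-b,1]$ with $\sum(1-\alpha_n)=\infty$. Here $b=0$, or $b$ is smaller than a constant $\beta(E)$ of the space. In $L^p$ with $p\neq2$, the endpoint $b=\beta_p$ is allowed (Theorem 3.2).
2. In an infinite-dimensional $L^p$, every constant $\alpha<-\beta_p$ produces an unbounded sequence for some Lipschitz m-accretive operator with a zero and some $r_n\to\infty$ (Theorem 5.1).
3. If $p>2$ and $r_n/r_{n+1}\to1$, weak convergence in $L^p$ nevertheless holds strictly below $-\beta_p$ (Theorem 3.4). For large $p$, the admissible over-relaxation grows from order at most $(\log p)/p$ to order at least $\sqrt{(\log p)/p}$ (Theorem 3.5).

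In the third result the iteration maps need not be nonexpansive, and Fejér monotonicity is not available. We replace it by an energy estimate that uses accretivity between different iterates. We do not determine the exact threshold under the condition $r_n/r_{n+1}\to1$, and we do not treat $r_n\to0$.

Several ideas have earlier sources. For linear maps, nonexpansiveness of an over-relaxation is condition (D) of Dye [9] and Badea–Lyubich [1]; see [6] for related work on conditional expectations in $L^p$. The auxiliary orbits in Lemma 3.3 follow Reich [18] and Bruck [4]. The two-index inequality in Theorem 3.5 is of the type used by Crandall–Liggett [7] and Kobayashi [13].

## 2. Preliminaries

Write $T_n=\alpha_nI+(1-\alpha_n)J_{r_n}$, where $r_n>0$. In Sections 2–4 we make the following standing assumption.

**(S)** $A$ is accretive, $A^{-1}0\ne\emptyset$ and $\liminf r_n>0$. The set $K$ is closed and convex, $\overline{D(A)}\subset K\subset\bigcap_{r>0}R(I+rA)$, $T_nK\subset K$ for all $n$, and $x_0\in K$.

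The inclusion $T_nK\subset K$ is automatic if $\alpha_n\in[0,1]$, or if $A$ is m-accretive and $K=E$. We put
$$y_n=J_{r_n}x_n,\qquad u_n=x_n-y_n,$$
so that $u_n/r_n\in Ay_n$ and $x_{n+1}=y_n+\alpha_nu_n$. If $v\in Ay$, then $y=J_r(y+rv)$. Hence
$$\|x-J_rx\|\le2\|x-y\|+r\|v\|\qquad(x\in K).\tag{2.1}$$
In particular,
$$\|x_n-J_rx_n\|\le(2+r/r_n)\|u_n\|.\tag{2.2}$$

Call $(y,u)\in E\times E$ an *accretive pair* if $\|y\|\le\|y+tu\|$ for all $t>0$. For $x,x'\in K$, the vectors $y=J_rx-J_rx'$ and $u=x-x'-y$ form such a pair. Define
$$\beta(E)=\max\{b\ge0:\ \|y-bu\|\le\|y+u\|\ \text{for all accretive pairs }(y,u)\}.$$
The value $b=0$ is admissible, and taking $y=0$ shows that $\beta(E)\le1$. By convexity, $T_n$ is nonexpansive whenever $-\beta(E)\le\alpha_n\le1$.

For real numbers $y,u,\alpha$ let
$$\phi(y)=|y|^{p-1}\operatorname{sgn}y,\qquad B(y,u)=|y+u|^p-|y|^p-p\phi(y)u,\qquad G_\alpha(y,u)=B(y,u)-B(y,\alpha u).$$
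Thus $B(y,u)=|y|^pd(u/y)$ for $y\ne0$. In the real space $L^p=L^p(\mu)$, a pair is accretive exactly when $\int\phi(y)u\ge0$. For such a pair and $\alpha\le1$,
$$\|y+u\|^p-\|y+\alpha u\|^p=\int G_\alpha(y,u)+p(1-\alpha)\int\phi(y)u\ \ge\ \int G_\alpha(y,u).\tag{2.3}$$

We use three known lemmas.

**Lemma 2.1** (Browder [3]). *Let $K$ be a closed convex subset of a uniformly convex Banach space $E$, and let $T:K\to E$ be nonexpansive. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.2** ([17], [18], [11]; see also [20, Section 3]). *Let $E$ be uniformly convex. Suppose that $E$ satisfies Opial's condition, or has a Fréchet differentiable norm, or has a dual with the Kadec–Klee property. If $T_n$ are nonexpansive self-maps of a closed convex set and $x_{n+1}=T_nx_n$, then at most one weak cluster point of $\{x_n\}$ is a common fixed point of the $T_n$.*

**Lemma 2.3** ([15]; [2, Théorème 1.7]). *Let $F$ be a nonexpansive self-map of a Banach space. The flow $U(t)$ of $w'=Fw-w$ is nonexpansive, and $\|U(m)x-F^mx\|\le\sqrt m\,\|x-Fx\|$ for $m\in\mathbb N$.*

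The next lemma collects the facts we need about $\beta_p$.

**Lemma 2.4.** *Let $1<p<\infty$, $p\ne2$ and $b=\beta_p$.*

(i) *$0<b<1$, $G_{-b}\ge0$ and $\beta(L^p)\ge b$.*

(ii) *If $p>2$, there is $t_*<-1$ with the following property. For $-b\le\alpha<1$ and $u\ne0$, we have $G_\alpha(y,u)>0$ unless $\alpha=-b$ and $u=t_*y$.*

(iii) *For each $\eta>0$ there is $C$ such that every accretive pair in $L^p$ satisfies*
$$\|u\|^p\le\eta\|y\|^p+C\big(\|y+u\|^p-\|y-bu\|^p\big).$$

*Proof.* Put $g(t)=d(t)-d(-bt)\ge0$ and $\sigma=\operatorname{sgn}(p-2)$.

(i) The function $d$ is strictly convex and positive off $0$. It is asymptotic to $\binom p2t^2$ at $0$ and to $|t|^p$ at infinity. Hence $d(-t)\le Cd(t)$ for some $C\ge1$, and convexity gives $b\ge1/C$.

For $t>0$, $t\ne1$, the second derivative of $d(t)-d(-t)$ has sign $\sigma$. Therefore
$$d(t)>d(-t)\quad\text{whenever }\sigma t>0.\tag{2.4}$$
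It follows that $b<1$, and that $g(t)>0$ when $\sigma t>0$. Homogeneity gives $G_{-b}\ge0$, and (2.3) gives $\beta(L^p)\ge b$.

(ii) For $s\geq0$, the second derivative of $s\mapsto g(-s)$ has the sign of $|1-s|-b^{2/(p-2)}(1+bs)$. So there are $0<s_1<1<s_2$ such that this function is strictly convex on $[0,s_1]$, strictly concave on $[s_1,s_2]$ and strictly convex on $[s_2,\infty)$.

The function is nonnegative and vanishes at $0$ together with its derivative. Hence it has at most one further zero, which lies in $[s_2,\infty)$. Since also $G_{-b}(0,u)=(1-b^p)|u|^p$, this proves (ii) for $\alpha=-b$. For $-b<\alpha<1$, use the strict convexity of $\alpha\mapsto B(y,\alpha u)$.

(iii) Choose $M$ with $g(t)\ge\frac12(1-b^p)|t|^p$ for $|t|\ge M$. For $C$ large enough,
$$|t|^p\le\eta+Cg(t)-\sigma M^{p-1}t\qquad(t\in\mathbb R).$$
Indeed, if $\sigma t\le0$, the last term suffices for $|t|\le M$ and the middle term suffices for $|t|\ge M$. If $\sigma t>0$, then $\eta$ suffices near $0$, and away from $0$ the ratio $g(t)/|t|^p$ has a positive lower bound.

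Homogenizing and integrating gives
$$\|u\|^p\le\eta\|y\|^p+C\int G_{-b}(y,u)+M^{p-1}\int\phi(y)u .$$
By (2.3), both integrals lie between $0$ and $\|y+u\|^p-\|y-bu\|^p$. ∎

For $p=4$ we have
$$d(t)-d(-bt)=(1+b)t^2\big[6(1-b)+4(1-b+b^2)t+(1-b)(1+b^2)t^2\big].$$
For $0<b<1$, the discriminant of the bracket is nonpositive exactly when $b+1/b\ge1+\sqrt3$. This gives the stated value of $\beta_4$. For general $p$, taking $t=-2$ in (1.2) gives $(1+2\beta_p)^p\le1+4p$, so
$$\beta_p\le\tfrac12\big((1+4p)^{1/p}-1\big)\sim\frac{\log p}{2p}\qquad(p\to\infty).\tag{2.5}$$

## 3. Weak convergence theorems

**Theorem 3.1.** *Let $E$ be uniformly convex and assume* (S). *Suppose that one of the following holds:*

(a) $b=0$;

(b) $0<b<\beta(E)$;

(c) *$E=L^p$ with $1<p<\infty$, $p\ne2$, and $b=\beta_p$.*

*If $\alpha_n\in[-b,1]$ and $\sum(1-\alpha_n)=\infty$, then*

(i) *$\lim\|x_n-z\|$ exists for every $z\in A^{-1}0$;*

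(ii) *$\|x_n-J_rx_n\|\to0$ for every $r>0$.*

*Proof.* (i) Each $T_n$ is nonexpansive and fixes $z$.

(ii) Given $R,\varepsilon>0$, there is $\delta>0$ such that
$$\|y-bu\|\le\|y+u\|-\delta$$
for all accretive pairs with $\|y+u\|\le R$ and $\|u\|\ge\varepsilon$. We check this in each case.

- In case (a), $\|y\|\le\|y+u/2\|$. Apply uniform convexity to $y$ and $y+u$.
- In case (b), $y-bu$ is a fixed proper convex combination of $y+u$ and $y-\beta(E)u$. Apply uniform convexity to these two points.
- In case (c), use Lemma 2.4(iii).

Apply this inequality to $(y_n-z,u_n)$. With $\theta_n=(1-\alpha_n)/(1+b)\in[0,1]$,
$$x_{n+1}-z=(1-\theta_n)(x_n-z)+\theta_n(y_n-z-bu_n).$$
So $\|x_{n+1}-z\|\le\|x_n-z\|-\theta_n\delta$ whenever $\|u_n\|\ge\varepsilon$.

Put $\Lambda_n=\|x_n-J_rx_n\|$. By (2.2), it follows that
$$\sum_{n:\,\Lambda_n>\varepsilon}(1-\alpha_n)<\infty\quad\text{for every }\varepsilon>0.$$
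In particular, $\Lambda_n\le\varepsilon$ for infinitely many $n$. Also $|\Lambda_{n+1}-\Lambda_n|\le2\|x_{n+1}-x_n\|\le C(1-\alpha_n)$. Following the sequence from $n$ to the first $m\ge n$ with $\Lambda_m\le\varepsilon$, we obtain
$$\Lambda_n\le\varepsilon+C\sum_{k\ge n,\ \Lambda_k>\varepsilon}(1-\alpha_k).$$
Hence $\limsup\Lambda_n\le\varepsilon$. ∎

**Theorem 3.2.** *In addition to the hypotheses of Theorem 3.1, suppose that $E$ satisfies Opial's condition, or has a Fréchet differentiable norm, or has a dual with the Kadec–Klee property. (This is automatic in case (c).) Then $\{x_n\}$ converges weakly to a zero of $A$.*

*Proof.* The sequence is bounded. Its weak cluster points are zeros, by Theorem 3.1 and Lemma 2.1. By Lemma 2.2 there is only one. ∎

Case (a) contains Theorems 3.5–3.7 of [20]. The condition $\sum(1-\alpha_n)=\infty$ cannot be dropped, as $A=I$ and $r_n=1$ show.

We now leave the nonexpansive range. For the rest of this section, $E=L^p$ with $p>2$, and $\sup|\alpha_n|<1$. Uniformly for $|u|\le1$ and $|\alpha|\le1$,
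$$G_\alpha(y,u)=\tbinom p2\big(1-\alpha^2+o(1)\big)|y|^{p-2}u^2\qquad(|y|\to\infty).\tag{3.1}$$
By homogeneity, $G_{\alpha_n}(y,u)\ge-C_1|u|^p$ for some constant $C_1$. Thus (2.3) gives
$$\|T_nx-T_nx'\|^p\le\|x-x'\|^p+C_1\|(x-J_{r_n}x)-(x'-J_{r_n}x')\|^p\qquad(x,x'\in K).\tag{3.2}$$

**Lemma 3.3.** *Assume* (S). *Suppose there are $c,C>0$ and $m_0$ such that*
$$c\sum_{n\ge m}\|v_n\|^p+\liminf_n\|w_n-z\|^p\le\|w_m-z\|^p+C\|v_m\|^p\tag{3.3}$$
*whenever $m\ge m_0$, $z\in A^{-1}0$, $w_m\in K$, and $w_{n+1}=T_nw_n$, $v_n=w_n-J_{r_n}w_n$ for $n\ge m$. Then $\sum\|u_n\|^p<\infty$, and $\{x_n\}$ converges weakly to a zero of $A$.*

*Proof.* Summability is immediate from (3.3). By (3.2), $\lim\|x_n-z\|$ exists for each zero $z$. By (2.2) and Lemma 2.1, all weak cluster points are zeros. Let $z,z'$ be two of them. We may assume that $\ell=\lim\|x_n-z\|>0$.

Fix $t\in(0,1)$. We use the following standard consequence of uniform convexity. If
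$$\|b_m-z\|\to\ell,\qquad\|a_m-z\|\le t\ell+o(1),\qquad\|a_m-b_m\|\le(1-t)\ell+o(1),$$
then $a_m-tb_m-(1-t)z\to0$.

For $m\ge m_0$, start an orbit $\{w^m_n\}_{n\ge m}$ at $w_m^m=tx_m+(1-t)z$, and let $v_n^m$ be its residuals. Put
$$S_m=\sum_{n\ge m}\|v_n^m\|^p<\infty,\qquad \ell_m=\lim_n\|w_n^m-z\|.$$
Below, $o(1)$ refers to $m\to\infty$ and is uniform in $n\ge m$.

The fact just stated, with $a_m=J_{r_m}w_m^m$ and $b_m=x_m$, shows that $v_m^m\to0$. Hence (3.3) gives
$$cS_m\le(t\ell)^p-\ell_m^p+o(1)\le p(t\ell)^{p-1}(t\ell-\ell_m)+o(1).$$
With $C_2=2^{p-1}C_1$, inequality (3.2) gives $\|w_n^m-x_n\|^p\le((1-t)\ell)^p+C_2S_m+o(1)$. By concavity of the $p$-th root,
$$\|w_n^m-x_n\|\le(1-t)\ell+\frac{C_2S_m}{p((1-t)\ell)^{p-1}}+o(1).$$
Since $\ell\le\ell_m+\limsup_n\|w_n^m-x_n\|$, these estimates combine to give
$$cS_m\le C_2\Big(\frac t{1-t}\Big)^{p-1}S_m+o(1).$$
So $S_m\to0$ for every sufficiently small $t$.

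For such $t$, (3.2) yields
$$\|w_n^m-z\|\le t\ell+o(1),\qquad\|w_n^m-x_n\|\le(1-t)\ell+o(1),\qquad\|w_n^m-z'\|\le\|w_m^m-z'\|+o(1).$$
The first two inequalities imply $w_n^m=tx_n+(1-t)z+o(1)$. The third then shows that $\lim_n\|tx_n+(1-t)z-z'\|$ exists.

Uniformly in $n$,
$$\|z-z'+t(x_n-z)\|^p=\|z-z'\|^p+pt\int\phi(z-z')(x_n-z)+O(t^2).$$
Letting $t\to0$, we see that $\int\phi(z-z')(x_n-z)$ converges. It has the subsequential limits $0$ and $-\|z-z'\|^p$. Therefore $z=z'$. ∎

In the next two proofs we verify (3.3). We write the orbit as $\{x_n\}$ and translate so that $z=0$. The constants will not depend on the orbit or on $z$.

**Theorem 3.4.** *Let $2<p<\infty$ and $0\le a<1$. There is $\varepsilon=\varepsilon(p,a)>0$ with the following property. If $E=L^p$,* (S) *holds, $r_n/r_{n+1}\to1$ and*
$$-\beta_p-\varepsilon\le\alpha_n\le a,$$
*then $\sum\|u_n\|^p<\infty$ and $\{x_n\}$ converges weakly to a zero of $A$. For $p=4$, the same conclusions hold when $\alpha_n\equiv-\frac12$.*

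*Proof.* Let $b=\beta_p$. We claim that there are $c,M,\kappa>0$ and $0<\varepsilon<1-b$ such that
$$c(|u|^p+|u'|^p)\le M\big[G_\alpha(y,u)+G_{\alpha'}(y',u')\big]+R,\tag{3.4}$$
where
$$y'=y+\alpha u-u',\qquad R=(\varrho u'-u)\,\phi(u'-\alpha u)+\kappa(|u|^p-|u'|^p),$$
for all real $y,u,u'$, all $\alpha,\alpha'\in[-b-\varepsilon,a]$ and all $|\varrho-1|\le\varepsilon$.

Put $\kappa_0=(1+b)^{p-1}/p$. Since $(1+1/b)^{p-1}>2^{p-1}\ge p$, we can choose $\kappa$ with
$$b^{p-1}<\kappa<\min\{1,\kappa_0\}.$$
By homogeneity, assume $|u|^p+|u'|^p=1$. Then $R$ is bounded. By (3.1), the bracket in (3.4) tends to $+\infty$ as $|y|\to\infty$, uniformly for $\alpha,\alpha'\in[-(1+b)/2,a]$. So, taking $M\ge1$, we need only consider $y$ in a fixed compact interval.

First let $\varrho=1$ and $\alpha,\alpha'\in[-b,a]$. The bracket is then nonnegative. If it vanishes, Lemma 2.4(ii) leaves three cases.

- $u=0$. Then $R=(1-\kappa)|u'|^p>0$.
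- $u\neq0=u'$. Then $\alpha=-b$, and $R=(\kappa-b^{p-1})|u|^p>0$.
- $uu'\ne0$. Then $\alpha=\alpha'=-b$, $u=t_*y$ and $u'=t_*y'$. Hence $u'=\lambda u$ with $\lambda=(1-bt_*)/(1+t_*)$.

In the third case, the equation $d(t_*)=d(-bt_*)$ gives
$$|\lambda|^p-1=\frac{-p(1+b)t_*}{|1+t_*|^p}>0.$$
Direct substitution gives
$$(\lambda-1)\phi(\lambda+b)=\frac{-(1+b)^pt_*}{|1+t_*|^p}.$$
Thus $R=(\kappa_0-\kappa)(|\lambda|^p-1)|u|^p>0$.

By compactness, the right side of (3.4) has a positive minimum when $M$ is large. By uniform continuity, this persists after enlarging the parameter ranges by a small $\varepsilon$. This proves the claim.

Now apply (3.4) pointwise to $y_n,u_n,u_{n+1}$, with $\alpha=\alpha_n$, $\alpha'=\alpha_{n+1}$, $\varrho=r_n/r_{n+1}$ and $n$ large. Then $y'=y_{n+1}$ and $u_{n+1}-\alpha_nu_n=y_n-y_{n+1}$. Accretivity gives
$$\int(\varrho u_{n+1}-u_n)\,\phi(y_n-y_{n+1})\le0.$$
Using (2.3), we obtain
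$$c\|u_n\|^p\le M\big(\|x_n\|^p-\|x_{n+2}\|^p\big)+\kappa\big(\|u_n\|^p-\|u_{n+1}\|^p\big).$$
Sum over $n\ge m$, use $\|x_{m+1}\|^p\le\|x_m\|^p+C_1\|u_m\|^p$, and divide by $2M$. This gives (3.3), so Lemma 3.3 applies.

Finally, let $p=4$ and $\alpha=\alpha'=-\frac12$. Then
$$G_{-1/2}(y,u)=\tfrac92u^2\big(y+\tfrac u2\big)^2-\tfrac3{16}u^4 .$$
Take $M=\frac23$, $\kappa=\frac38$ and $\varrho=1$. For $u=1$ and $u'=s$, the minimum over $y$ of the right side of (3.4) is $P(s)/(8(1+s^2))$, where
$$\begin{aligned}P(s)&=4s^6+4s^5+4s^4+23s^3+19s^2-5s+1\\&=(2s^3+s^2-2s)^2+\big(3s^2+4s-\tfrac12\big)^2+2s^2\big(s+\tfrac34\big)^2+\big(\tfrac78s^2-s+\tfrac34\big)>0.\end{aligned}$$
For $u=0$ the minimum is $u'^4/2$. Hence (3.4) holds for $\varrho=1$, and therefore for all $\varrho$ near $1$. The rest of the proof is unchanged. ∎

Comparing iterates that are many steps apart gives a larger gain when $p$ is large.

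**Theorem 3.5.** *There is $p_0$ such that the following holds for every $p\ge p_0$. If $E=L^p$,* (S) *holds, $r_n/r_{n+1}\to1$ and*
$$|\alpha_n|\le b:=\frac1{30}\sqrt{\frac{\log p}p},$$
*then $\sum\|u_n\|^p<\infty$ and $\{x_n\}$ converges weakly to a zero of $A$.*

*Proof.* Put
$$\nu=\Big\lfloor\frac1{3b}\Big\rfloor,\qquad \lambda=\frac12\log\frac1b,\qquad L=\frac{pb}{\lambda}.$$
As $p\to\infty$,
$$\nu\sim10\sqrt{p/\log p},\qquad L\sim\tfrac2{15}\sqrt{p/\log p}.\tag{3.5}$$
Choose $m_0$ so that $|r_n/r_{n-k}-1|\le b$ whenever $1\le k\le\nu$ and $n-k\ge m_0$. Relabel the starting time $m\ge m_0$ as $0$. For $N\ge\nu$ and $0\le k\le\nu$, set
$$U=\Big(\sum_{n=0}^N\|u_n\|^p\Big)^{1/p},\qquad\psi(k)=\Big(\sum_{n=k}^N\|y_n-y_{n-k}\|^p\Big)^{1/p}.$$
The letter $C$ denotes constants depending only on $p$.

*Step 1: a lower bound for $\psi(\nu)$.* By (2.1), $\|u_{n+1}\|\le4\|u_n\|$. Also
$$u_n=y_{n-1}-y_n+\alpha_{n-1}u_{n-1}.\tag{3.6}$$
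Hence $\|y_k-y_0\|\le C\|u_0\|$ for $k\le\nu$, and $\psi(1)\ge(1-b)U-\|u_0\|$.

For $1\le k<\nu$ and $n>k$, accretivity and (3.6) give
$$\begin{aligned}2\|y_n-y_{n-k}\|&\le\Big\|2(y_n-y_{n-k})+u_n-\frac{r_n}{r_{n-k}}u_{n-k}\Big\|\\&\le\|y_{n-1}-y_{n-k}\|+\|y_n-y_{n-k-1}\|+b\big(\|u_{n-1}\|+\|u_{n-k}\|+\|u_{n-k-1}\|\big).\end{aligned}$$
Taking $\ell^p$ norms over $k<n\le N$, we get
$$\psi(k+1)-2\psi(k)+\psi(k-1)\ge-3bU-C\|u_0\|.$$
Since $\psi(0)=0$ and $3\nu b\le1$, summing twice gives
$$\psi(\nu)\ge\nu\big(1-b-\tfrac32(\nu-1)b\big)U-C\|u_0\|\ge\tfrac\nu2U-C\|u_0\|.\tag{3.7}$$

*Step 2: an upper bound for $\psi(\nu)$.* For real $y,u$,
$$B(y,u)=p(p-1)u^2\int_0^1(1-s)|y+su|^{p-2}\,ds.$$
The inequality $|y+su|\ge(|y|+|u|)/16$ holds on a subset of $[0,\frac12]$ of measure at least $\frac14$. Therefore the functions $\Delta_n=(|y_n|+|u_n|)^{p-2}u_n^2$ satisfy
$$p^2\Delta_n\le16^pB(y_n,u_n).$$

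Let $H(t)=|t|^{p/2}\operatorname{sgn}t$. Since $y_{n+1}+u_{n+1}=y_n+\alpha_nu_n$, the mean value theorem gives
$$|H(y_{n+1})-H(y_n)|\le\tfrac p2\big(\Delta_n^{1/2}+\Delta_{n+1}^{1/2}\big).$$
Using $|t-t'|^p\le2^{p-2}|H(t)-H(t')|^2$ and the Cauchy–Schwarz inequality, we obtain
$$|y_n-y_{n-\nu}|^p\le2^{p-2}p^2(\nu+1)\sum_{i=n-\nu}^n\Delta_i.$$
Consequently,
$$\psi(\nu)^p\le32^p(\nu+1)^2\sum_{n=0}^N\int B(y_n,u_n).\tag{3.8}$$

*Step 3: the loss caused by over-relaxation.* For large $p$ and $|\alpha|\le b$, we claim that
$$G_\alpha(y,u)\ge\tfrac12B(y,u)-(L+1)^p|u|^p.\tag{3.9}$$
This is clear for $y=0$. Otherwise take $y=1$ and $s=|u|$. By (2.4), $d(\alpha u)\le d(bs)$ and $d(u)\ge d(-s)$.

If $s\ge1/L$, then $d(bs)\le(1+bs)^p\le(L+1)^ps^p$, which proves (3.9).

If $0<s<1/L$, then $pbs\le\lambda$, so $d(bs)\le\binom p2b^2s^2e^\lambda$. Moreover,
$$d(-s)\ge e^{-2}\tbinom p2s^2\quad(s\le2/p),\qquad d(-s)\ge ps/2\quad(s\ge2/p).$$
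Hence $d(bs)/d(-s)\le\max\{e^2b^{3/2},\lambda b^{1/2}\}\le\frac12$ for large $p$. This proves (3.9).

*Step 4: conclusion.* By (3.7), $(\nu U/2)^p\le2\psi(\nu)^p+C\|u_0\|^p$. Combining this with (2.3), (3.8) and (3.9) gives
$$\|x_0\|^p-\|x_{N+1}\|^p\ge\Big[\frac{(\nu/64)^p}{4(\nu+1)^2}-(L+1)^p\Big]U^p-C\|u_0\|^p.$$
Since $\frac{10}{64}>\frac2{15}$, (3.5) shows that the bracket is positive for large $p$. Letting $N\to\infty$ gives (3.3), and Lemma 3.3 applies. ∎

## 4. Strong convergence theorem

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.1, 3.4 or 3.5. Suppose that, for some $r>0$, the resolvent $J_r$ maps bounded subsets of $K$ to relatively compact sets. Then $\{x_n\}$ converges strongly to a zero of $A$.*

*Proof.* In each case $x_n-J_rx_n\to0$, and $\lim\|x_n-z\|$ exists for every zero $z$. By compactness, a subsequence converges strongly to a fixed point $z$ of $J_r$. For this zero, $\lim\|x_n-z\|=0$. ∎

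## 5. A divergence theorem

A single expanding step does not prove divergence, because the same operator must be used at every step. We construct an operator whose flow repeatedly reshapes the iterate, with little loss of norm, so that it can be expanded again.

**Theorem 5.1.** *Let $1<p<\infty$, let $Y\ne\{0\}$ be a Banach space, and let $E=L^p(\mu;Y)$, where $L^p(\mu)$ is infinite-dimensional. Suppose that $b>\beta(E)$, or that $Y=\mathbb R$ and $b>\beta_p$. Then there are a nonexpansive map $F:E\to E$, a point $x_0\in E$ and steps $r_n\to\infty$ such that the m-accretive operator $A=I-F$ has $A^{-1}0=\{0\}$, and the sequence (1.1) with $\alpha_n\equiv-b$ is unbounded.*

*Proof. Step 1: an expanding pair of values.* There are $y,u\in Y$ such that $h(t)=\|y+tu\|^p$ satisfies
$$h(-b)-h(1)+(1+b)h'_+(0)>0.\tag{5.1}$$
If $Y=\mathbb R$ and $b>\beta_p$, this follows from (1.2). If $b>\beta(E)$, take an accretive pair in $E$ with $\|y-bu\|>\|y+u\|$. The left side of (5.1), formed pointwise, then has positive integral, so it is positive at some point.

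Since $h'_+$ is right-continuous, we may move $y$ slightly in the direction $u$ and assume that $h$ is differentiable at $0$. For small $\tau>0$ put
$$g_1=y+u,\qquad g_2=y-\tau u,\qquad\theta_1=\frac\tau{1+\tau},\qquad\theta_2=\frac1{1+\tau}.$$
Then $\theta_1g_1+\theta_2g_2=y$. By (5.1), $\tau(h(-b)-h(1))+h(b\tau)-h(-\tau)>0$. Hence, for some $\eta>0$,
$$\sum_i\theta_i\|(1+b)y-bg_i\|^p>\sum_i\theta_i\|g_i\|^p+\eta.\tag{5.2}$$

There is a constant $C$ such that
$$\|s_1g_1+s_2g_2\|^p\le(\|g_i\|^p+\eta)|s_i|^p+C|s_{3-i}|^p\qquad(i=1,2;\ s_1,s_2\in\mathbb R).$$
Choose $\kappa>0$ with $\kappa^pC\le1$, and a unit vector $e\in Y$. Put $Z=Y\oplus_pY$ and $w_i=(1+\kappa^p(\|g_i\|^p+\eta))^{1/p}$. Define $\Psi:\mathbb R^2\to Z$ by
$$\Psi(s_1,s_2)=\big(\max\{|s_1|,|s_2|\}\,e,\ \kappa(s_1g_1+s_2g_2)\big).$$
Taking the index $i$ for which $|s_i-s_i'|$ is largest, we find
$$\|\Psi(s)-\Psi(s')\|^p\le w_1^p|s_1-s_1'|^p+w_2^p|s_2-s_2'|^p.\tag{5.3}$$
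Let $z_1=\Psi(1,0)$, $z_2=\Psi(0,1)$ and $\bar z=\theta_1z_1+\theta_2z_2$. By (5.2),
$$\sum_i\theta_i\|(1+b)\bar z-bz_i\|^p>\sum_i\theta_iw_i^p=:W^p.\tag{5.4}$$

*Step 2: an expanding profile.* Divide $[0,1]$ into $n$ equal intervals, and divide each of them in the proportion $\theta_1:\theta_2$. Let $\Omega_1$ and $\Omega_2$ be the unions of the first and second parts. Put
$$\zeta=z_11_{\Omega_1}+z_21_{\Omega_2}\in L^p(\mathbb R;Z),\qquad k_\rho(s)=\rho^{-1}e^{-s/\rho}1_{\{s>0\}}.$$
If first $n\to\infty$ and then $\rho\to0$, the convolution $k_\rho*\zeta$ tends to $\bar z1_{[0,1]}$ in $L^p$. By (5.4), we can fix $\rho$, $n$ and $\gamma>1$ such that $v=k_\rho*\zeta$ satisfies $\|(1+b)v-b\zeta\|>\gamma W$.

We have $v+\rho v'=\zeta$, and $v$ decays exponentially. Cutting off its tail, we obtain for every $\delta>0$ a Lipschitz function $v_\delta$, with values in $\operatorname{span}\{z_1,z_2\}$ and compact support in $[0,\infty)$, such that
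$$\|v_\delta+\rho v_\delta'-\zeta\|<\delta W,\qquad\|v_\delta-b\rho v_\delta'\|>\gamma W.\tag{5.5}$$

*Step 3: reshaping an arbitrary profile.* Let $0\neq f\in L^p(\mathbb R;Z)$ have compact support in $[0,\infty)$, and let $\delta>0$. For $L>0$ set
$$q=\|f(\cdot)\|^p,\qquad m_i=\frac{w_i^p}{W^pL}1_{L\Omega_i},\qquad\lambda=\frac{\|f\|}{WL^{1/p}}.$$
Then $\int(m_1+m_2)=1$ and $\|f\|^pm_i=w_i^p\lambda^p1_{L\Omega_i}$. By rescaling and the approximate identity theorem, $\|q*m_i-\|f\|^pm_i\|_1\to0$ as $L\to\infty$.

Fix a large $L$ and approximate both convolutions in $L^1$ by Riemann sums. This gives disjoint finite index sets $I_1,I_2$, rational numbers $t_l\ge0$ and weights $a_l\ge0$ with $\sum_{l\in I_1\cup I_2}a_l^p=1$, such that the functions
$$H_i(s)=w_i^{-1}\Big(\sum_{l\in I_i}a_l^p\,q(s-t_l)\Big)^{1/p}$$
satisfy
$$\sum_iw_i^p\,\|H_i^p-\lambda^p1_{L\Omega_i}\|_1<\delta^p\|f\|^p.$$
Put $\tilde f=\Psi(H_1,H_2)$. By (5.3) and the inequality $|s-s'|^p\le|s^p-s'^p|$ for $s,s'\ge0$, we have $\|\tilde f-\lambda\zeta(\cdot/L)\|<\delta\|f\|$.

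With $\hat v=\lambda v_\delta(\cdot/L)$ and $\hat s=\rho L$, (5.5) now gives
$$\|\tilde f-(\hat v+\hat s\hat v')\|<2\delta\|f\|,\qquad\|\hat v-b\hat s\hat v'\|>\gamma\|f\|.\tag{5.6}$$

*Step 4: a transport network.* Fix $N$, and put $\varepsilon_0=N^{-1}(1+2b)^{-N}$ and $f_0=(e,0)1_{[0,1]}$. For $k=1,\dots,N$, apply Step 3 to $f_{k-1}$ with $\delta$ small. We obtain $\tilde f_k$, $v_k$ and $s_k$ with
$$\|\tilde f_k-(v_k+s_kv_k')\|\le\varepsilon_0,$$
and we define $f_k=v_k-bs_kv_k'$. By (5.6), $\|f_N\|>\gamma^N$.

Form a chain consisting of trunk $0$, bundle $1$, trunk $1$, …, bundle $N$, trunk $N$, as follows. The data $I_i,a_l,t_l$ for bundle $k$ are those of the $k$-th application of Step 3.

- Bundle $k$ consists of parallel intervals $(0,D_k-t_l)$, $l\in I_1\cup I_2$, each carrying a $Y$-valued function. Here $D_k$ is an integer larger than every $t_l$.
- Trunk $k$ is an interval $(0,\ell_k)$ carrying a $Z$-valued function. We take $\ell_0=1$. For $k\ge1$ we take an integer $\ell_k\ge\tau_k:=\ell_{k-1}+D_k$ with $\operatorname{supp}v_k\subset[0,\ell_k)$.

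Let $X$ be the $\ell^p$-sum of the $L^p$ spaces of all these intervals. The junctions into and out of bundle $k$ are the maps
$$z\mapsto(a_l\|z\|e)_l,\qquad(\xi_l)_l\mapsto\Psi\Big(w_1^{-1}\Big(\sum_{l\in I_1}\|\xi_l\|^p\Big)^{1/p},\ w_2^{-1}\Big(\sum_{l\in I_2}\|\xi_l\|^p\Big)^{1/p}\Big).$$
Both are positively homogeneous and nonexpansive for the $\ell^p$ norms; for the second, use (5.3).

Let $S(t):X\to X$ transport all values to the right at unit speed. Values leaving a trunk or bundle enter the next member of the chain through the junction. The value $0$ enters trunk $0$, and values leaving trunk $N$ are discarded.

For $h$ no larger than any of the lengths, $S(h)$ shifts each function by $h$ and fills $(0,h)$ by applying the junction pointwise to the pieces shifted out. So $S$ is a semigroup of positively homogeneous nonexpansive maps, and $S(t)=0$ for large $t$.

Regard $f_k$, $\tilde f_k$ and $v_k$ as elements of $X$ supported on trunk $k$, and start the transport from $f_{k-1}$. At time $t$, the value leaving branch $l$ of bundle $k$ is $a_l\|f_{k-1}(\tau_k-t-t_l)\|e$. Hence the value entering trunk $k$ is $\tilde f_k(\tau_k-t)$. At time $\tau_k$ the earlier intervals are empty and nothing has left trunk $k$. Therefore
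$$S(\tau_k)f_{k-1}=\tilde f_k.\tag{5.7}$$

*Step 5: realizing the growth by (1.1).* Let $h\to0$ through reciprocals of integers for which all the lengths are multiples of $h$. Put $A_h=(I-S(h))/h$. Let $J_s^h$ be its resolvent, and let $U_h(t)$ be the flow of $w'=-A_hw$. The map $T_s^h=(1+b)J_s^h-bI$ is $(1+2b)$-Lipschitz.

Let $f$ be a Lipschitz function on $\mathbb R$ with finite-dimensional range and compact support in $[0,\ell_k)$, placed on trunk $k$. Then $A_hf\to f'$. For integers $\tau$, Lemma 2.3 gives
$$\|U_h(\tau)f-S(\tau)f\|\le\sqrt{\tau h}\,\|A_hf\|\to0.$$
By density, nonexpansiveness and (5.7), it follows that $U_h(\tau_k)f_{k-1}\to\tilde f_k$. Also
$$T^h_{s_k}(v_k+s_kA_hv_k)=v_k-bs_kA_hv_k\to f_k.$$
Therefore
$$\limsup_{h\to0}\|T^h_{s_k}U_h(\tau_k)f_{k-1}-f_k\|\le(1+2b)\varepsilon_0 .$$
After $N$ stages the accumulated error has upper limit at most $\varepsilon_0\sum_{k=1}^N(1+2b)^k\le1$. So we can fix $h$ with
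$$\|T^h_{s_N}U_h(\tau_N)\cdots T^h_{s_1}U_h(\tau_1)f_0\|>\gamma^N-2.\tag{5.8}$$

For this $h$,
$$T_s^h=\frac{h-bs}{h+s}\,I+\frac{(1+b)s}{h+s}\,S(h)J_s^h,$$
which is nonexpansive when $bs\le h$. Moreover, $T_s^hx=x-(1+b)sA_hx+O(s^2)$ uniformly on bounded sets. The usual estimate for Euler's method gives $(T_s^h)^nx\to U_h(\tau)x$ as $n\to\infty$, where $s=\tau/((1+b)n)$. Thus (5.8) remains true when each flow is replaced by finitely many steps $T_s^h$.

The functions that are constant on the mesh intervals of length $h$ form a copy of some $\ell^p_m(Y)$. This subspace contains $f_0$ and is invariant under $S(h)$, hence under the resolvents.

Taking $N$ large and dividing the steps by $h$, we obtain for each $j\ge1$:

- a space $X_j=\ell^p_{m_j}(Y)$ and a unit vector $\xi_j\in X_j$;
- a positively homogeneous nonexpansive map $F_j:X_j\to X_j$ whose only fixed point is $0$;
- a finite list of steps for which (1.1), with operator $I-F_j$ and $\alpha_n\equiv-b$, carries $\xi_j$ to a vector of norm greater than $4^j$.

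*Step 6: one operator.* On $(\bigoplus X_j)_p=\ell^p(Y)$, consider
$$F_\infty=\bigoplus_j\big((1-\varepsilon_j)I+\varepsilon_jF_j\big),\qquad x_0=(2^{-j}\xi_j)_j,$$
where $0<\varepsilon_j\le1$. Form $\{r_n\}$ by concatenating the lists, after dividing the $j$-th list by $\varepsilon_j$.

Choose $\varepsilon_j$ inductively, so small that two conditions hold. First, all steps of block $j$ exceed $j$. Second, the finitely many earlier steps move the $j$-th component so little that, after block $j$, its norm exceeds $2^j$. The second condition can be met because the earlier steps tend to the identity on $X_j$ as $\varepsilon_j\to0$, while block $j$ acts on $X_j$ by a fixed continuous, positively homogeneous map. Then $r_n\to\infty$ and $\{x_n\}$ is unbounded.

Finally, choose infinitely many disjoint sets of finite positive measure. Averaging over them gives a norm-one projection $Q$ of $E$ onto an isometric copy of $\ell^p(Y)$. The map $F=F_\infty Q$ has the required properties. ∎

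**Corollary 5.2.** *Let $E=L^p(\mu)$ be infinite-dimensional, with $1<p<\infty$ and $p\ne2$, and let $\alpha\in\mathbb R$. The following are equivalent.*

(i) *For every m-accretive $A$ with a zero, every $x_0\in E$ and all positive steps with $\liminf r_n>0$, the sequence (1.1) with $\alpha_n\equiv\alpha$ converges weakly to a zero of $A$.*

(ii) $-\beta_p\le\alpha<1$.

*Proof.* Theorem 3.2 shows that (ii) implies (i). Theorem 5.1 excludes $\alpha<-\beta_p$, and the operator $A=I$ excludes $\alpha\ge1$. ∎

**Remark 5.3.** Theorem 5.1 shows that the condition $r_n/r_{n+1}\to1$ cannot be omitted from Theorems 3.4 and 3.5. It also shows that the maps $T_n$ in those theorems can fail to be nonexpansive. For example, in $L^4[0,1]$ with $\alpha_n\equiv-\frac12$, the iteration converges weakly for every constant step size and every m-accretive operator with a zero, but is unbounded for a suitable such operator and suitable variable steps.

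**Remark 5.4.** Uniform convexity and uniform smoothness alone do not permit any constant over-relaxation. Let $Y=\mathbb R^2$ carry the $\ell^2$ norm in the first and third quadrants and the $\ell^4$ norm in the other two. The accretive pairs $y=(1,0)$, $u=(0,-t)$ with $t\downarrow0$ show that $\beta(Y)=0$. Hence $E=\ell^2(Y)$ is uniformly convex and uniformly smooth, yet $\beta(E)=0$, and Theorem 5.1 applies to every $b>0$.
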